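# Minimax Budget and Undecidability of Optimal Design of Experiments for Variable Fidelity Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An expensive simulator often comes with several cheap ones, and a budget has to be divided between them. The minimax answer is known for two sources that differ by an independent correction and are observed on nested grids.

We consider any number of arbitrarily dependent sources and all adaptive randomized designs. For high input dimension we determine the minimax budget of Gaussian process interpolation up to a factor polylogarithmic in the cost ratio. The budget is governed by a sparse regression problem in which coefficients are matrices and sparsity is measured by rank.

This has two consequences. Nested designs can lose a factor proportional to the number of sources. Moreover, it is undecidable, given the model and the costs, whether the cheap sources save an arbitrarily large prescribed factor in all high dimensions or at most an absolute constant factor in every dimension.

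## 1 INTRODUCTION

Cokriging [10] is the standard way to combine simulators of different fidelity. It is usually applied with nested designs [13], in which a run of an expensive source is accompanied by runs of the cheaper sources at the same input. Before collecting data one wants to know whether the cheap sources are worth using, and where to run each of them.

Zaytsev and Burnaev [16], extending the univariate result of [6], posed this question in minimax form. For two sources on nested grids, under a bound on mean squared gradients, they found the exact error, the best ratio of sample sizes, and a criterion for the cheap source to help. They name the restriction to two sources among the limitations of their work. Other results compare kriging and cokriging for given designs [2, 17], or treat worst-case recovery from given multi-fidelity observations [5]. We know of no earlier characterization of the minimax budget for general sources over all designs.

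For estimating a mean the picture is much more complete. One evaluates subsets of the sources at independent random inputs, and the best allocation for linear unbiased estimators solves a semidefinite program [3, 14]. One might expect interpolation to reduce to a choice of subsets as well. We show that it does not, and that no computable criterion can take the place of the one in [16].

We obtain three results.

- **Minimax budget for any number of sources.** We bound the budget of every design from below through regression with low rank matrix coefficients. In high dimension an explicit type of design attains the bound up to a polylogarithmic factor (Theorem 3).
- **The cost of nesting.** With $m$ cheap sources, every nested design can need $m/560$ times the optimal budget. A factor $m+1$ always suffices (Theorem 4).
- **Undecidability.** No algorithm decides whether the cheap sources are useful, or approximates the high-dimensional saving within any constant factor (Theorem 5).

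Several tools are borrowed. Lower bounds by Gaussian priors are standard [15], and multilevel Monte Carlo estimation of Fourier coefficients appears in [7, 11]. The example for Theorem 4 separates signal and error by modulation, as colour filter arrays do [8]. Theorem 5 rests on $\mathrm{MIP}^*=\mathrm{RE}$ [9] and on a matrix version of the reduction from games to sparse linear systems in [1]. A related undecidability result for subspace arrangements is [12].

All proofs are in the appendices.

## 2 Minimax Interpolation Error for Many Data Sources

### 2.1 Variable Fidelity Data Model

Let $f=(f_0,\dots,f_m)$ be a centered, jointly stationary Gaussian process on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The high fidelity function is $u=f_0$. One evaluation of $f_i$ costs $c_i>0$, and we put $c=c_0$.

For a positive semidefinite matrix $\Sigma$, the class $\mathcal F(\Sigma)$ consists of all such processes with
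$$\big(\mathbb E\,\nabla f_i(x)\cdot\nabla f_j(x)\big)_{i,j=0}^m\preceq\Sigma .$$
We normalize $\Sigma_{00}=1$. No independence is assumed. The model $u=\rho f_1+g$ of [16] corresponds to $m=1$ and the squared gradient correlation $r^2=\rho^2L_f/(\rho^2L_f+L_g)$.

A design chooses sources and points, possibly at random and using earlier values, at total cost at most $\Lambda$. Let $D_i$ be the set of points where $f_i$ is evaluated. The design is *nested* if $D_0,\dots,D_m$ form a chain under inclusion, in any order. The minimax interpolation error is
$$R(\Lambda)=\inf\ \sup_{f\in\mathcal F(\Sigma)}\mathbb E\int_{\mathbb T^d}(\tilde u(x)-u(x))^2dx,$$
where the infimum is over all designs and all measurable estimators $\tilde u$.

The error has order $\Lambda^{-2/d}$, so we compare scenarios by the budget they need. With $v_d$ the volume of the unit ball, define the *price*
$$P_d=\limsup_{\Lambda\to\infty}\frac{\Lambda\,R(\Lambda)^{d/2}}{\gamma_d},\qquad \gamma_d=\frac{2v_d}{(d+2)(2\pi)^d}.$$
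Thus a budget of about $P_d\gamma_d\varepsilon^{-d/2}$ buys error $\varepsilon$. We write $P_d^{\rm nest}$ when only nested designs are allowed.

### 2.2 Regression with Matrix Coefficients

For real $n\times n$ matrices put $\tau(Z)=\operatorname{tr}(Z)/n$ and $\|Z\|^2=\tau(Z^{\mathsf T}Z)$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_k\tau(Z_k)\Big)^2\le\Big(\sum_k\frac{\operatorname{rank}Z_k}{n}\Big)\sum_k\|Z_k\|^2. \tag{1}$$

A *matrix regression of size $n$* is a tuple $B=(B_0,\dots,B_m)$ of such matrices. Its cost is
$$q(B)=\frac1n\sum_ic_i\operatorname{rank}B_i .$$
For $a\in\mathbb R^{m+1}$ put $B(a)=\sum_ia_iB_i$ and
$$\beta_B(a)=\tau(B(a)),\qquad S_B(a)=\|B(a)\|^2,\qquad E_B(a)=\|a_0I-B(a)\|^2 .$$
For a quadratic form $M$ let $\langle M,\Sigma\rangle=\mathbb EM(a)$ with $a\sim N(0,\Sigma)$. Let $U=(I,0,\dots,0)$. The residual of $B$ is
$$\langle E_B,\Sigma\rangle=\sum_{i,j}\Sigma_{ij}\,\tau\big((U_i-B_i)^{\mathsf T}(U_j-B_j)\big). \tag{2}$$

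For any $\Sigma\succeq0$ with $\Sigma_{00}>0$, define the explained share and the *efficiency* by
$$r^2(B)=1-\min_{\lambda\in\mathbb R}\frac{\langle E_{\lambda B},\Sigma\rangle}{\Sigma_{00}},\qquad \eta(\Sigma)=\sup_{n\ge1}\ \sup_{B\ne0}\frac{r^2(B)}{q(B)} .$$
Inequality (1) and the choice $B=U$ give $1/c\le\eta\le1/\min_ic_i$.

Let $\eta_1(\Sigma)$ be the same supremum over $n=1$. This is ordinary subset selection: the best ratio of the squared multiple correlation of a set of sources to its cost.

### 2.3 Minimax Interpolation Error

**Theorem 1.** *Let $d\ge1$ and $\Sigma=\sum_j\Sigma^j$ with finitely many $\Sigma^j\succeq0$. Then, omitting terms with $\Sigma^j_{00}=0$,*
$$P_d\ge\Big(\sum_j\Sigma^j_{00}\,\eta(\Sigma^j)^{-2/d}\Big)^{d/2}.$$
*In particular $P_d\ge1/\eta(\Sigma)$. For nested designs, $P_d^{\rm nest}\ge1/\eta_1(\Sigma)$.*

Conversely, a matrix regression of size $d$ can be carried out with point evaluations, because $B_i\nabla f_i(x)$ involves only $\operatorname{rank}B_i$ directional derivatives. Each source is perturbed in its own directions.

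> **Technique 1.** A probe of type $B$.
>
> **Input:** a matrix regression $B$ of size $d$ and a large integer $J$.
>
> 1. Draw independently and uniformly $x\in\mathbb T^d$, an orthogonal matrix $O$, and a step $h\in\{2^{-J-1},2^{-J-2},\dots,2^{-2J}\}$.
> 2. For every $i$ with $B_i\ne0$, take an orthonormal basis $(e_{il})_l$ of the row space of $B_i$. Evaluate $f_i$ at $x$ and at all $x+hOe_{il}$.
> 3. Return $x$ and $\displaystyle Y=\sum_{i,l}\frac{f_i(x+hOe_{il})-f_i(x)}{h}\,OB_ie_{il}$.

These probes turn $B$ into a virtual low fidelity source.

**Theorem 2.** *Let $d\ge3$, and let $B$ have size $d$, cost $q\in(0,c]$ and explained share $r^2$. Then*
$$P_d\le70\,\big(r^2q^{2/d}+(1-r^2)c^{2/d}\big)^{d/2}.$$

With high fidelity data alone, Theorems 1 and 2 give a price between $c$ and $70c$. They also settle the case of two sources.

**Corollary 1.** *Let $m=1$, $c\ge c_1=1$ and $d\ge3$, and let $r$ be the correlation given by $\Sigma$. Then*
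$$1\le P_d\big/\big(r^2+(1-r^2)c^{2/d}\big)^{d/2}\le70 .$$

So the budget saving predicted in [16] is correct up to an absolute constant, over all designs and without independence.

For general sources define
$$\mathcal C(\Sigma)=\sup_{\Sigma=\sum_j\Sigma^j}\ \prod_j\eta(\Sigma^j)^{-\Sigma^j_{00}},$$
with the supremum over the decompositions in Theorem 1. This number does not depend on $d$.

**Theorem 3.** *Let $\Sigma$ be positive definite and $\ell=1+\log(c/\min_ic_i)$. Then*
$$\mathcal C(\Sigma)\le\inf_{d\ge1}P_d\le\limsup_{d\to\infty}P_d\le10^4\,\ell^3\,\mathcal C(\Sigma).$$
*The upper bound is attained by nonadaptive designs and linear estimators.*

## 3 Optimal Design of Experiments for Many Data Sources

### 3.1 Comparison of Nested and Arbitrary Designs

By Theorem 1, nested designs are limited by scalar regression. Matrix coefficients can be far more efficient.

**Theorem 4.** *Always $P_d^{\rm nest}\le(m+1)P_d$. For every $d\ge3$ there is a model with $m=4d$ cheap sources of unit cost such that*
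$$P_d\le280,\qquad P_d^{\rm nest}\ge m/2 .$$

In this model, at least half of the cheap sources are needed to cancel their errors at one point. Yet one directional derivative from each source gives the whole gradient of $u$.

### 3.2 Comparison of Single and Variable Fidelity Scenarios

For two sources, the benefit of the cheap one is an explicit function of $r$ and $c$. In general it cannot be computed at all.

**Theorem 5.** *Fix an integer $c>140$. There is an algorithm that converts a Turing machine into a rational positive definite matrix $\Sigma$ with $\Sigma_{00}=1$ and rational costs with $c_0=c$, such that:*

1. *if the machine halts, then $P_d\le140$ for all sufficiently large $d$;*
2. *if it does not halt, then $P_d\ge c$ for every $d$.*

*Hence the two cases cannot be distinguished algorithmically. Since $c$ is arbitrary, no algorithm approximates $\mathcal C(\Sigma)$ or $\limsup_dP_d$ within a constant factor.*

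In the first case the cheap sources reduce the budget by a factor of at least $c/140$. In the second they reduce it by a factor of at most $70$, for every $d\ge3$.

**Remark 1.** The lower bounds in Theorems 4 and 5 use only processes $f=Ag$ with $AA^{\mathsf T}=\Sigma$, where the components of $g$ are independent and satisfy $\mathbb E|\nabla g_k|^2\le1$. Both theorems therefore hold for this smaller class, which is the direct extension of the model in [16].

## 4 Conclusions

With many sources, the minimax budget is governed by regression with matrix coefficients. For two sources this agrees with the known formula. In general it shows that nested designs can be far from optimal, and that usefulness of the cheap sources is undecidable.

The results have limits. Theorem 3 leaves a polylogarithmic gap, and both its upper bound and Theorem 5 let the dimension grow. The examples are ill conditioned and rely on noiseless evaluations at nearby points. We do not know how much non-nested designs gain when the evaluations are noisy.

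## A PROOFS FOR SUBSECTION 2.3

**Proof of Theorem 1.** We bound the Bayes error for one finite-dimensional Gaussian prior. Given the transcript of an adaptive randomized design, the posterior is the same as if the realized points had been fixed in advance [15]. So it suffices to treat fixed designs of cost at most $\Lambda$.

First take one matrix $\Sigma'\succeq0$ with $\Sigma'_{00}>0$ and efficiency $\eta'$. Let $\phi_1,\dots,\phi_n$ be the real orthonormal trigonometric basis for the frequencies $\omega\in\mathbb Z^d$ with $|\omega|\le W$. Put
$$f=s\sum_{k=1}^na^{(k)}\phi_k,\qquad s^{-2}=4\pi^2\sum_{|\omega|\le W}|\omega|^2,$$
with independent $a^{(k)}\sim N(0,\Sigma')$. This process is stationary, and its gradient covariance is $\Sigma'$.

Let $\mathbf a_i=(a_i^{(k)})_k\in\mathbb R^n$. The values of $f_i$ on $D_i$ reveal the projection of $\mathbf a_i$ onto a subspace $V_i$ with $\dim V_i\le|D_i|$. The posterior mean of $\mathbf a_0$ is therefore $\sum_iB_i\mathbf a_i$ with $\operatorname{rank}B_i\le|D_i|$, and $nq(B)\le\Lambda$. By (2), the Bayes error is
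$$s^2n\langle E_B,\Sigma'\rangle\ge s^2\Sigma'_{00}(n-\eta'\Lambda). \tag{3}$$

Choose $W$ so that $v_dW^d=\frac{d+2}2\eta'\Lambda$. As $\Lambda\to\infty$,
$$n-\eta'\Lambda\sim\tfrac d{d+2}\,n,\qquad s^{-2}\sim4\pi^2W^2\tfrac d{d+2}\,n .$$
So the right side of (3) is asymptotic to
$$\frac{\Sigma'_{00}}{4\pi^2W^2}=\Sigma'_{00}\Big(\frac{\gamma_d}{\eta'\Lambda}\Big)^{2/d}.$$

Now let $f$ be the sum of independent processes of this kind, one for each $\Sigma^j$ with $\Sigma^j_{00}>0$. Then $f\in\mathcal F(\Sigma)$. Revealing every summand separately on the design can only decrease the Bayes error, and then the errors add. This proves the first claim.

For a nested design take $\Sigma'=\Sigma$. The $V_i$ form a chain, so in a suitable orthonormal basis they are all coordinate subspaces. The coefficient vectors in this basis are again independent and $N(0,\Sigma)$. Thus the $B_i$ can be taken diagonal, $B$ is a direct sum of regressions of size one, and (3) holds with $\eta_1$ in place of $\eta'$. ∎

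Both upper bounds follow from one lemma. For a bounded, piecewise continuous, compactly supported function $k$ on $(0,\infty)$ put
$$\mathcal I(k)=\frac{d(d+2)}2\int_0^\infty k(\xi)^2\xi^{d-3}d\xi .$$

**Lemma 1.** *Let $d\ge3$. Take finitely many matrix regressions $B^j$ of size $d$, functions $k_j$ as above, and numbers $\nu_j>0$. Suppose that a quadratic form $M$ satisfies*
$$\Big(a_0-\sum_jk_j(\xi)\beta_{B^j}(a)\Big)^2\le\xi^2M(a)\qquad\text{for all }\xi>0,\ a\in\mathbb R^{m+1}. \tag{4}$$
*Then*
$$P_d\le2\Big(\sum_j\nu_jq(B^j)\Big)\Big(\langle M,\Sigma\rangle+\sum_j\frac{\mathcal I(k_j)}{\nu_j}\langle S_{B^j},\Sigma\rangle\Big)^{d/2}.$$

*Proof.* For large $W$ take $n_j=\lceil\nu_j\gamma_d(2\pi W)^d/d\rceil$ independent probes of type $B^j$. A probe costs at most $2d\,q(B^j)$, so the total cost is at most
$$2\gamma_d(2\pi W)^d\sum_j\nu_jq(B^j)+O(1).$$
Estimate the Fourier coefficient of $u$ at $\omega\neq0$ by
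$$\sum_j\frac{k_j(|\omega|/W)}{n_j}\sum_{(x,Y)\text{ of type }B^j}\frac{\omega\cdot Y}{2\pi\mathrm i|\omega|^2}\,e^{-2\pi\mathrm i\omega\cdot x}.$$
We condition on $f$, split the error into bias and variance, and then average over $f$.

*Exact derivatives.* First replace $Y$ by $Y^0=\sum_iOB_iO^{\mathsf T}\nabla f_i(x)$. Since $\mathbb E\,OZO^{\mathsf T}=\tau(Z)I$, a term of the inner sum has conditional mean $\beta_B(\hat f(\omega))$. The same identity gives $\mathbb E|Y^0|^2\le\langle S_B,\Sigma\rangle$.

Apply (4) to the real and imaginary parts of $\hat f(\omega)$ and sum over $\omega\ne0$. As $M\succeq0$, the expected squared bias is at most $\langle M,\Sigma\rangle/(4\pi^2W^2)$.

For any radial $g$ of bounded support, the symmetries of $\mathbb Z^d$ give
$$\sum_\omega g(\omega)(\omega\cdot Y)^2=\frac{|Y|^2}{d}\sum_\omega g(\omega)|\omega|^2 .$$
So the variance due to type $j$ is at most
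$$\frac{\langle S_{B^j},\Sigma\rangle}{4\pi^2d\,n_j}\sum_{\omega\ne0}\frac{k_j(|\omega|/W)^2}{|\omega|^2}
=\frac{1}{4\pi^2W^2}\Big(\frac{\mathcal I(k_j)}{\nu_j}\langle S_{B^j},\Sigma\rangle+o(1)\Big).$$

*Finite steps.* For the input $ae^{2\pi\mathrm i\omega\cdot x}$ with $a\in\mathbb C^{m+1}$, write $Y=y_he^{2\pi\mathrm i\omega\cdot x}$ and $Y^0=y_0e^{2\pi\mathrm i\omega\cdot x}$. With $C$ depending only on $B$,
$$|y_h|+|y_0|\le C|\omega||a|,\qquad |y_h-y_0|\le Ch|\omega|^2|a|,\qquad |y_h|\le C|a|/h .$$
Hence
$$|y_h|^2\le|y_0|^2+C^2|\omega|^2|a|^2\min\{h|\omega|,(h|\omega|)^{-2}\}.$$
The average of the minimum over the $J$ dyadic steps is at most $4/J$, for every $\omega$. By Parseval's identity,
$$\mathbb E|Y|^2\le\langle S_B,\Sigma\rangle+C^2\operatorname{tr}\Sigma/J .$$
For fixed $W$ only finitely many frequencies have nonzero weight. At each of them the conditional mean changes by $O(2^{-J})|\hat f(\omega)|$. So both bounds above are recovered as $J\to\infty$, uniformly over $\mathcal F(\Sigma)$.

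*The constant term.* Add to the estimator the average of its residuals at $n'$ further uniform evaluations of $u$. The total error is then $1+1/n'$ times the error at nonzero frequencies. Let $W\to\infty$ and then $n'\to\infty$. ∎

**Proof of Theorem 2.** Scale $B$ optimally, so that $\langle S_B,\Sigma\rangle=r^2$ and $\langle E_B,\Sigma\rangle=1-r^2$. Apply Lemma 1 with
$$B^1=B,\quad k_1=(1-q^{2/d}\xi^2)_+,\quad \nu_1=4/q,$$
$$B^2=U-B,\quad k_2=(1-c^{2/d}\xi^2)_+,\quad \nu_2=4/c .$$
We have $0\le k_2\le k_1\le1$ and $(a_0-\beta_B)^2\le E_B$. By convexity, the left side of (4) is
$$\big((1-k_1)a_0+(k_1-k_2)(a_0-\beta_B)\big)^2\le(1-k_1)a_0^2+(k_1-k_2)E_B .$$
So (4) holds with $M=q^{2/d}a_0^2+(c^{2/d}-q^{2/d})E_B$, and
$$\langle M,\Sigma\rangle=r^2q^{2/d}+(1-r^2)c^{2/d}.$$

Integration gives $\mathcal I(k_1)/\nu_1=q^{2/d}/(d-2)$ and $\mathcal I(k_2)/\nu_2=c^{2/d}/(d-2)$. Since $S_{B^2}=E_B$, the variance terms sum to $\langle M,\Sigma\rangle/(d-2)$. Finally, $\sum_j\nu_jq(B^j)\le12$ and $24(1+\frac1{d-2})^{d/2}\le70$. ∎

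**Proof of Corollary 1.** For the upper bound take $B=(0,I)$. For the lower bound take $\Sigma^2=\operatorname{diag}(1-r^2,0)$ and $\Sigma^1=\Sigma-\Sigma^2\succeq0$. Then $\eta(\Sigma^1)\le1$. Also $\eta(\Sigma^2)=1/c$ by (1), because the cheap source vanishes under $\Sigma^2$. ∎

A regression of size $n$ can be *padded* to size $d$ by taking $\lfloor d/n\rfloor$ diagonal copies and a zero block. This multiplies $\beta_B$, $S_B$, $q(B)$ and $r^2(B)$ by $n\lfloor d/n\rfloor/d=1-O(1/d)$.

**Proof of Theorem 3.** The lower bound follows from Theorem 1 and the inequality of arithmetic and geometric means. For the upper bound rescale the costs so that $\min_ic_i=1$.

*Step 1: duality.* On the positive semidefinite cone put
$$\Phi(\Sigma')=\sup_{\Sigma'=\sum_j\Sigma^j}\ \sum_j\Sigma^j_{00}\log\frac1{\eta(\Sigma^j)} .$$
Then $0\le\Phi(\Sigma')\le\Sigma'_{00}\log c$. The function $\Phi$ is homogeneous and superadditive, hence concave, so it has a supergradient at the interior point $\Sigma$. Adding a small multiple $\epsilon|a|^2$ to it gives a positive definite form $M_0$ with
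$$\langle M_0,\Sigma\rangle\le1+\log\mathcal C(\Sigma)\le\ell,\qquad \langle M_0,\Sigma'\rangle\ge\Phi(\Sigma')+\epsilon\operatorname{tr}\Sigma'\quad(\Sigma'\succeq0).$$

Fix $t\ge1$. Let $\mathcal K$ be the set of forms $\lambda(a_0^2-E_B)$ with $\lambda\ge0$ and $\lambda q(B)\le e^t$. Direct sums show that its closure is convex. For $\Sigma'\succeq0$ of trace one and efficiency $\eta'$,
$$\sup_{G\in\mathcal K}\langle G,\Sigma'\rangle\ge\Sigma'_{00}\eta'e^t\ge\Sigma'_{00}(t+\log\eta')\ge\langle ta_0^2-M_0,\Sigma'\rangle+\epsilon .$$
If $\Sigma'_{00}=0$, the same conclusion follows from $G=0$. The minimax theorem now gives $B$ and $\lambda$ with $\lambda q(B)\le e^t$ and
$$\lambda(2a_0\beta_B-S_B)\succeq ta_0^2-M_0. \tag{5}$$

*Step 2: control of the variance.* Let $\mu$ be the least number in $[0,\lambda]$ for which
$$G_\mu=M_0-ta_0^2+2\mu a_0\beta_B\succeq0. \tag{6}$$
It exists by (5). We claim that
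$$\mu\langle S_B,\Sigma\rangle\le3t+2\ell. \tag{7}$$

Assume $\mu>0$, and let $b$ minimize $G_\mu$ on the hyperplane $a_0=1$. The minimum value is a differentiable function of $\mu$ with derivative $2\beta_B(b)$. It vanishes at our $\mu$ and is negative just to the left. Hence $\beta_B(b)\ge0$ and $M_0(b)\le t$.

Let $w=(\Sigma_{i0})_i$. Then $w_0=1$ and $ww^{\mathsf T}\preceq\Sigma$, so $M_0(w)\le\ell$. Expanding around $b$ gives $G_\mu(w)=M_0(w-b)\le2M_0(w)+2t$. Therefore $2\mu\beta_B(w)\le3t+\ell$.

Pairing (5) with $\Sigma$ gives $\lambda\langle S_B,\Sigma\rangle\le2\lambda\beta_B(w)+\ell$. Multiplying by $\mu/\lambda\le1$ proves (7).

*Step 3: the design.* Let $T=\lceil2\ell\rceil\le3\ell$. For $t=1,\dots,T$ take $B^t$ and $\mu_t$ from Steps 1 and 2; they do not depend on $d$. Pad $B^t$ to size $d$ and put
$$k_t(\xi)=\frac{2\mu_t}d\,\mathbf 1\{e^{-t/d}\le\xi<e^{-(t-1)/d}\},\qquad \nu_t=60\ell^2\mu_te^{-t}.$$
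Omit the types with $\mu_t=0$. Add the type $B^0=U$ with
$$k_0(\xi)=(1-\xi)\mathbf 1\{\xi<e^{-T/d}\},\qquad \nu_0=1/c .$$

On the $t$-th interval we have $\xi^2\ge1-2t/d$. There (6) bounds the left side of (4) by
$$\Big(1-\frac{2t}d\Big)a_0^2+\frac2dM_0(a)+O(d^{-2})|a|^2 .$$
Outside these intervals the left side is at most $\xi^2a_0^2$. So (4) holds with $M=a_0^2+\frac2dM_0+O(d^{-2})|a|^2$.

As $d\to\infty$,
$$\frac d2\,\mathcal I(k_t)\to(e-1)\mu_t^2e^{-t},\qquad \frac d2\,\mathcal I(k_0)\to\frac14\int_T^\infty s^2e^{-s}ds\le\frac1c .$$
By (7), the last factor in Lemma 1 has upper limit at most
$$\exp\Big(\langle M_0,\Sigma\rangle+1+\sum_{t=1}^T\frac{(e-1)(3t+2\ell)}{60\ell^2}\Big)\le e^3\,\mathcal C(\Sigma).$$
The remaining factor is at most $2(180\ell^3+1)$. The product is at most $10^4\ell^3\mathcal C(\Sigma)$. ∎

## B PROOFS FOR SUBSECTION 3.1

**Proof of Theorem 4.** Order the sources by cost. Whenever a design runs a source, run all preceding sources at the same point. The new design is nested and costs at most $m+1$ times as much.

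For the example let $m=4d$, $c=m$ and $t_i=2\pi i/m$. Let $\mathcal T\subset\mathbb R^m$ consist of the vectors $(p(t_i))_{i=1}^m$, where $p$ is a trigonometric polynomial of degree at most $d$. For large $N$ define $\Sigma$ by
$$z^{\mathsf T}\Sigma z=(z_0+z_1+\dots+z_m)^2+N\operatorname{dist}\big((z_1,\dots,z_m),\mathcal T\big)^2 .$$

*Arbitrary designs.* Let $v(t)\in\mathbb R^d$ list the first $d$ of the functions $1,\sqrt2\cos t,\sqrt2\sin t,\sqrt2\cos2t,\dots$. Put $B_0=0$ and $B_i=v(t_i)v(t_i)^{\mathsf T}/m$.

Every entry of $v(t)v(t)^{\mathsf T}$ has degree at most $d$. So $\sum_iB_i=I$, and each entry of $B_i$, as a function of $i\ge1$, lies in $\mathcal T$. By (2), $r^2(B)=1$. Since $q(B)=m/d=4$, Theorem 2 gives $P_d\le280$.

*Nested designs.* A scalar regression that uses $u$, or at least $2d$ cheap sources, costs at least $m/2$. So it has $r^2/q\le2/m$.

A nonzero trigonometric polynomial of degree at most $d$ has at most $2d$ zeros. Hence no nonzero vector in $\mathcal T$ has fewer than $2d$ nonzero coordinates. By compactness, unit vectors with fewer than $2d$ nonzero coordinates stay at a positive distance from $\mathcal T$. Their explained share therefore tends to zero uniformly as $N\to\infty$.

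So $\eta_1(\Sigma)\le2/m$ for large $N$, and Theorem 1 gives $P_d^{\rm nest}\ge m/2$. ∎

## C PROOFS FOR SUBSECTION 3.2

In a *game*, a referee draws questions $(x,y)$ from a finite distribution, receives answers $(a,b)$ from two players, and accepts or rejects. We take the two question sets to be disjoint. The *entangled value* is the supremum of the acceptance probability over players who measure a shared finite-dimensional quantum state. In a *projection game* the referee accepts exactly when $b=\pi_{xy}(a)$, for given maps $\pi_{xy}$.

We use two published results.

**(I)** [9, Section 12] There is an algorithm that converts a Turing machine into a game with rational question probabilities, with the following properties. If the machine does not halt, the entangled value is at most $1/2$. If it halts, there is a finite-dimensional strategy of value one that is projective, consistent and commuting.

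Restricted to the support of the shared state, such a strategy gives resolutions of the identity $(\Pi_{x,a})_a$ and $(\Pi_{y,b})_b$ by orthogonal projections on one finite-dimensional space. For every question pair of positive probability, $\Pi_{x,a}$ and $\Pi_{y,b}$ commute, and their product vanishes if $(a,b)$ is rejected.

**(II)** [4] There are absolute constants $C_1,C_2>0$ such that, if a projection game has entangled value $1-\delta$, then its $k$-fold parallel repetition has entangled value at most $(1-C_1\delta^{C_2})^{k/2}$.

The next lemma is a standard consequence, obtained by oracularization as in [9]. We include the argument.

**Lemma 2.** *Fix $\epsilon>0$. There is an algorithm that converts a Turing machine into a projection game with rational probabilities such that:*

1. *If the machine halts, there are real orthogonal projections $\Pi_{s,a}$ of a common size, with $\sum_a\Pi_{s,a}=I$ for every question $s$, and with $\Pi_{y,b}=\sum_{a:\pi_{xy}(a)=b}\Pi_{x,a}$ for every pair $(x,y)$ of positive probability.*
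2. *If it does not halt, then all real matrices $A_{s,a}\succeq0$ of a common size with $\sum_aA_{s,a}\preceq I$ satisfy*
$$\mathbb E_{x,y}\sum_a\tau\big(A_{x,a}A_{y,\pi_{xy}(a)}\big)\le\epsilon .$$

*Proof.* Take the game from (I). We may assume that every question pair has an accepted answer. Otherwise the machine does not halt, and we substitute the game in which one player must guess the other's random bit.

Form a projection game as follows. The first player receives $(x,y)$ and names an accepted pair $(a,b)$. The second receives $x$ or $y$, with probability $1/2$ each, and must name the corresponding coordinate. If the machine halts, the products $\Pi_{x,a}\Pi_{y,b}$ give property 1. To make the matrices real, identify $\mathbb C^n$ with $\mathbb R^{2n}$.

Suppose that the machine does not halt. Consider a strategy for the new game, which we may take projective, with state $\psi$. Let $\epsilon_1$ and $\epsilon_2$ be its losing probabilities when the second player receives $x$ and $y$ respectively. Let $A^{xy}_a$ be the first player's measurement of the first coordinate, and let $A^x_a$, $A^y_b$ be the second player's measurements. Then
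$$\mathbb E\sum_a|(A^{xy}_a\otimes I-I\otimes A^x_a)\psi|^2=2\epsilon_1 .$$

Play the original game as follows. The first player draws $y'$ from the conditional distribution given $x$ and measures $A^{xy'}$. The second measures $A^y$. The square root of the losing probability is
$$\Big(\mathbb E\sum_{(a,b)\text{ rejected}}|(A^{xy'}_a\otimes A^y_b)\psi|^2\Big)^{1/2}.$$
With $y$ in place of $y'$ this is at most $\sqrt{\epsilon_2}$. By the triangle inequality, the replacement changes it by at most $2\sqrt{2\epsilon_1}$. Hence $\sqrt{1/2}\le3\sqrt{\epsilon_1+\epsilon_2}$, and the new game has entangled value at most $35/36$.

By (II), a number of repetitions depending only on $\epsilon$ brings the value below $\epsilon$. Tensor products preserve property 1. For property 2, complete the $A_{s,a}$ to measurements and use a maximally entangled state. ∎

**Proof of Theorem 5.** The constant $\epsilon$ and the integer $N_0\ge16c$ will depend only on $c$. Take the game from Lemma 2 and discard questions that are never asked. Let $w_s$ be half the probability that question $s$ is asked, so that $\sum_sw_s=1$. Put $N=N_0/\min_sw_s$.

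*The model.* Introduce a cheap source of cost $w_s$ for each question $s$ and each answer $a$ to it. For a vector $z=(z_0,(z_{s,a}))$ put $z_s=\sum_az_{s,a}$, $\bar z=\sum_sw_sz_s$ and
$$V(z)=\sum_s(z_s-\bar z)^2+\sum_{(x,y)}\sum_b\Big(z_{y,b}-\sum_{a:\pi_{xy}(a)=b}z_{x,a}\Big)^2,$$
where $(x,y)$ runs over the pairs of positive probability. Define $\Sigma$ by
$$z^{\mathsf T}\Sigma z=(z_0+\bar z)^2+\frac1c\sum_{s,a}w_sz_{s,a}^2+N\,V(z).$$
This matrix is rational and positive definite, and $\Sigma_{00}=1$. By (2), the residual of a matrix regression is obtained by substituting $U-B$ for $z$ and squared norms for squares.

*The machine halts.* Take $B_0=0$ and $B_{s,a}=\Pi_{s,a}$. Then $q(B)=1$ and the residual is $1/c$. Padding and Theorem 2 give
$$\limsup_{d\to\infty}P_d\le70\,c^{1/c}<140 .$$

*The machine does not halt.* By Theorem 1 it suffices to show $\eta(\Sigma)\le1/c$. Suppose instead that some $B$ of size $n$ satisfies
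$$n-n\langle E_B,\Sigma\rangle>nq(B)/c. \tag{8}$$
We construct matrices that violate property 2 of Lemma 2.

*Step 1: normalization.* Compressing all matrices to a subspace does not increase ranks, or Frobenius norms $\|\cdot\|_F$ of linear combinations. Compression to $\ker B_0$ lowers $n$ by $\operatorname{rank}B_0$, and it lowers the right side of (8) by at least as much. So we may assume $B_0=0$.

Put
$$T_s=\sum_aB_{s,a},\qquad \bar T=\sum_sw_sT_s,\qquad H_s=\sum_a\big(\|B_{s,a}\|_F^2+\operatorname{rank}B_{s,a}\big).$$
Let $V$ denote $V(B)$ computed with Frobenius norms, and let $\theta=\operatorname{tr}\bar T$. Then (8) reads
$$\|\bar T\|_F^2+\frac1c\sum_sw_sH_s+NV<2\theta .$$

Choose $s_0$ with $H_{s_0}\le2c\theta$ and put $T=T_{s_0}$. The matrix $T-\bar T$ has rank at most $2c\theta/\min_sw_s$ and squared Frobenius norm at most $2\theta/N$. So (1) gives $\operatorname{tr}T\ge\theta/2$. Also $\|T\|_F^2\le4\theta$. Using (1) again,
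$$\theta/16\le\operatorname{rank}T\le2c\theta .$$

Compress all matrices to the row space of $T$, which preserves $\operatorname{tr}T$. From now on $H_s$ and $V$ refer to the compressed matrices and are divided by the new size. We obtain
$$\tau(T)\ge\frac1{4c},\qquad \|T\|\le8,\qquad \sum_sw_sH_s\le32c,\qquad V\le\frac{32}{N_0}. \tag{9}$$

*Step 2: the measurements.* Put $K=128c$ and choose $\kappa$ so that $8\sqrt{2K/\kappa}=1/(16c)$. Let $G_s=\sum_aB_{s,a}^{\mathsf T}B_{s,a}$, and let $\Theta_s$ be the spectral projection of $G_s$ for $[0,\kappa]$. Define
$$A_{s,a}=\kappa^{-1}\Theta_sB_{s,a}^{\mathsf T}B_{s,a}\Theta_s .$$
Then $A_{s,a}\succeq0$ and $\sum_aA_{s,a}\preceq I$.

By (9) and Markov's inequality, a random question pair has $H_x,H_y\le K$ with probability at least $1/2$. Fix such a pair, and put
$$Z_a=B_{x,a}\Theta_x\Theta_yB_{y,\pi_{xy}(a)}^{\mathsf T}.$$
Since $\operatorname{rank}Z_a\le\operatorname{rank}B_{x,a}$, inequality (1) gives
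$$\sum_a\tau\big(A_{x,a}A_{y,\pi_{xy}(a)}\big)=\frac1{\kappa^2}\sum_a\|Z_a\|^2\ge\frac1{\kappa^2K}\Big(\sum_a\tau(Z_a)\Big)^2. \tag{10}$$
Group the answers by $b=\pi_{xy}(a)$ and replace each group sum of the $B_{x,a}$ by $B_{y,b}$. By Cauchy–Schwarz,
$$\sum_a\tau(Z_a)\ge\tau(\Theta_x\Theta_yG_y)-\sqrt{KV}. \tag{11}$$

*Step 3: the main term.* Let $\Theta$ project onto the intersection of the ranges of $\Theta_x$ and $\Theta_y$. Since $\tau(G_x),\tau(G_y)\le K$, we have $\tau(I-\Theta)\le2K/\kappa$. The matrix $\Theta_yG_y$ is positive semidefinite, $\Theta\preceq\Theta_x$, and $\Theta\Theta_y=\Theta$. Together with (1) this gives
$$\tau(\Theta_x\Theta_yG_y)\ge\tau(\Theta G_y)=\sum_b\|B_{y,b}\Theta\|^2\ge\frac{\tau(T_y\Theta)^2}{K}.$$
By (9) and the choice of $\kappa$,
$$\tau(T_y\Theta)\ge\tau(T)-\|T\|\,\|I-\Theta\|-\|T_y-T\|\ge\frac3{16c}-2\sqrt V .$$

Take $N_0$ so large that the bound on $V$ in (9) implies $2\sqrt V\le1/(16c)$ and $\sqrt{KV}\le1/(128c^2K)$. Then $\tau(T_y\Theta)\ge1/(8c)$, and the right side of (11) is at least $1/(128c^2K)$. By (10),
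$$\mathbb E_{x,y}\sum_a\tau\big(A_{x,a}A_{y,\pi_{xy}(a)}\big)\ge\frac1{2\kappa^2K\,(128c^2K)^2}.$$
The right side depends only on $c$. Choosing $\epsilon$ smaller than it contradicts Lemma 2. So $\eta(\Sigma)=1/c$, and $P_d\ge c$ for every $d$.

Finally, $\mathcal C(\Sigma)\le140$ in the halting case by Theorem 3, and $\mathcal C(\Sigma)\ge1/\eta(\Sigma)=c$ otherwise. For large $c$, an approximation of $\mathcal C(\Sigma)$ or of $\limsup_dP_d$ within a given constant factor would therefore decide the halting problem. ∎
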